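# The sum of root-leaf distance interdiction problem with cardinality constraint on trees with switching leaves: nearly tight bounds for partial-sum algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Guan, Zhang, Yin and Pardalos studied how to maximize the sum of root-leaf distances (SRD) of a tree with $n$ edges by upgrading at most $N$ of them (**SDIPTC**), and the related minimum cost problem (**MCSDIPTC**). We ask how fast these problems can be re-solved when leaves open and close one at a time. Our lower bounds concern partial-sum algorithms, which build sets of edges one edge at a time and present the critical edges as a union of stored sets. For $240\le N\le n/4$, under the weighted $l_\infty$ norm or the weighted bottleneck Hamming distance, such algorithms need amortized cost $\Omega(N^{2/3}/\log^6 n)$ for (**SDIPTC**) and $\Omega(\min\{N,(nN)^{1/3}\}/\log^6 n)$ for (**MCSDIPTC**). This holds even with polynomial preprocessing and full knowledge of the future. For rational data of polynomial magnitude, we give deterministic partial-sum algorithms that use $\tilde O(N^{2/3})$ and $\tilde O(\sqrt n+(nN)^{1/3})$ arithmetic operations per change or query, respectively. Within this class they are optimal up to logarithmic factors, the second when $N\ge\sqrt n$.

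**Keywords:** Network interdiction · Tree · Cardinality constraint · Reoptimization · Lower bound · Biclique cover

## 1 Introduction

In the interdiction model of Li et al. [1], the root of a tree is a facility, the leaves are emergency agencies, and an attacker congests a few roads to delay help. An agency is not always available. When one goes on or off duty, every road between it and the root changes in importance, and the whole set of critical roads may change. Linear time cannot be beaten for a single instance, but one may hope to solve a sequence of almost identical instances much faster.

Let $T=(V,E,w,u,c)$ be a rooted tree with $n$ edges. Edge $e$ has weight $w(e)\ge0$, upper bound $u(e)\ge w(e)$ and cost $c(e)>0$. Each leaf is *open* or *closed*, and $\ell(e)$ denotes the number of open leaves below $e$. The SRD of the open leaves under weights $\tilde w$ is $\tilde w(T)=\sum_e\ell(e)\tilde w(e)$.

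Call $\tilde w$ *admissible* if $w\le\tilde w\le u$ and $\tilde w$ differs from $w$ on at most $N$ edges. The two problems are

$$
\begin{aligned}
(\textbf{SDIPTC})\qquad&\max\{\tilde w(T):\ \tilde w\text{ admissible},\ \|\tilde w-w\|\le K\},\\
(\textbf{MCSDIPTC})\qquad&\min\{\|\tilde w-w\|:\ \tilde w\text{ admissible},\ \tilde w(T)\ge D\}.
\end{aligned}
$$

Here $\|\tilde w-w\|$ is either the weighted $l_\infty$ norm $\max_e c(e)(\tilde w(e)-w(e))$ or the weighted bottleneck Hamming distance (BH), which is the largest $c(e)$ of a modified edge. A *critical set* is a set of at most $N$ edges that contains all edges modified by some optimal solution.

We keep $T$, $N$ and $K$ or $D$ fixed, start with all leaves closed, and allow two operations.

- A *switch* opens or closes one leaf.
- A *query* asks for the optimal value and a critical set.

Listing a critical set takes time $N$, so a faster algorithm must describe it implicitly. Search trees, range trees and partition trees do this by returning a few stored sets, each carrying its partial sum.

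**Definition 1.** A *partial-sum algorithm* keeps any number of sets of edges, initially empty. It pays one unit to insert an edge into a set or to delete one. It answers a query by naming stored sets whose union is a critical set, and pays one unit per named set. All other computation is free, and the operations may be known in advance.

Our lower bounds apply to this class. They do not cover algorithms that merge or subtract whole sets at unit cost, or that obtain the optimal value without representing a critical set.

Zhang et al. (2022) [2] studied SRD interdiction under the $l_1$ norm and the sum Hamming distance. Li et al. (2023) [1] introduced the two problems above. Li et al. (2024) [3] added a lower bound on the shortest root-leaf distance and proved NP-hardness under weighted Hamming costs. These papers treat one instance at a time, and we know of no earlier bounds for switching leaves.

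The closest techniques come from computational geometry. Overmars and van Leeuwen (1981) [4] maintained convex hulls through bridges between separated point sets, and we use such bridges at a higher level of the dual arrangement. Eppstein (2020) [5] maintained an extreme product of ranks by grouping elements that move rigidly, which is the grouping used in Section 2.3. Fredman (1981) [6] and Erickson (1996) [7] derived lower bounds for range searching from biclique covers. Cardinal and Yuditsky (2025) [8] survey such covers and prove an $\Omega(n^{4/3})$ bound for unit disk graphs by charging incidences. The last step of our Lemma 7 is an approximate version of this kind of charging.

These static lower bounds do not answer our question. A fixed planar set has only $O(n^2)$ halfplane subsets, so after polynomial preprocessing each query costs one unit. Our construction uses few switches per query to keep producing new critical sets for an arbitrary polynomial length of time. Table 1 compares the bounds.

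**Table 1.** Cost per operation. The lower bounds are amortized, concern partial-sum algorithms, and assume $240\le N\le n/4$.

| Problem | From scratch, as stated in [1] | Our algorithm | Our lower bound |
|---|---|---|---|
| SDIPTC, both norms | $O(n)$ | $\tilde O(N^{2/3})$ | $\Omega(N^{2/3}/\log^6n)$ |
| MCSDIPTC, $l_\infty$ | $O(Nn^2)$ | $\tilde O(\sqrt n+(nN)^{1/3})$ | $\Omega(\min\{N,(nN)^{1/3}\}/\log^6n)$ |
| MCSDIPTC, BH | $O(n\log n)$ | $\tilde O(\sqrt n+(nN)^{1/3})$ | $\Omega(\min\{N,(nN)^{1/3}\}/\log^6n)$ |

Throughout, the data are ratios of integers at most $U$, arithmetic takes unit time, and $\tilde O$ hides powers of $\log(nU)$.

Section 2 gives the algorithms and Section 3 proves the lower bounds. Section 4 illustrates the construction, and Section 5 lists what remains open.

## 2 Solve the problems (SDIPTC) and (MCSDIPTC) with switching leaves

Put $\Delta(e)=u(e)-w(e)$ and $\Delta D=D-w(T)$. The largest increment of $e$ within budget $K$ is

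$$
\delta_K(e)=\min\{\Delta(e),K/c(e)\}\quad(l_\infty),\qquad
\delta_K(e)=\begin{cases}\Delta(e),&c(e)\le K\\0,&c(e)>K\end{cases}\quad(\mathrm{BH}).
$$

The *gain* of $e$ at $K$ is $\ell(e)\delta_K(e)$. Let $\Phi(K)$ be the sum of the $N$ largest gains. The following observation underlies [1].

**Lemma 1.** The optimal value of (**SDIPTC**) is $w(T)+\Phi(K)$. That of (**MCSDIPTC**) is the least $K\ge0$ with $\Phi(K)\ge\Delta D$. In each case, any $N$ edges of largest gain at that budget form a critical set.

*Proof.* A solution of cost at most $K$ that modifies only edges of $X$ raises the SRD by at most the total gain of $X$. Raising each $e\in X$ by $\delta_K(e)$ attains this bound. □

Call a rational *short* if its numerator and denominator are $(nU)^{O(1)}$. We use three standard tools.

- An unknown short rational can be found from $O(\log(nU))$ comparisons with short rationals, by bisection followed by continued fractions.
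- The edges of $T$ split into downward *heavy paths* such that each root-leaf path consists of initial segments of $O(\log n)$ of them [9].
- A *partition tree* on $b$ planar points can be built deterministically in $\tilde O(b)$ time, with stored sets of total size $\tilde O(b)$. It returns the points in any halfplane as a disjoint union of stored sets in $\tilde O(\sqrt b)$ time [10].

### 2.1 The sub-problem with a given threshold

We first replace the cardinality constraint by a threshold. Let $S$ be a set of at most $n$ points $(x_e,y_e)$ with short positive coordinates and distinct $y_e$. Put

$$S(\mu)=\{e\in S:\ x_e\le\mu y_e\}.$$

A *shift* adds $+1$, or adds $-1$, to every $y_e$ in an interval of the $y$-order. We only use shifts that preserve this order and positivity.

**Lemma 2.** For any integer $b\ge1$, after $\tilde O(|S|)$ preprocessing, a shift takes $\tilde O(b)$ time, and a shift of all of $S$ only changes one offset. For short $\mu>0$, the set $S(\mu)$ is returned as a disjoint union of stored sets in $\tilde O(\sqrt b+|S(\mu)|/\sqrt b)$ time.

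*Proof.* **(1) The structure.** Write $\lambda_e(\mu)=x_e-\mu y_e$. Halve $S$ recursively in $y$-order until fewer than $2b$ points remain. Each leaf of this recursion gets a partition tree.

An internal node $v$ has children $v^+$ (larger $y$) and $v^-$, each with at least $b$ points. Let $A^\pm(\mu)$ be the $b$-th smallest $\lambda_e(\mu)$ in $v^\pm$. The function $A^+-A^-$ is continuous and piecewise linear on $\mathbb R$, and all its slopes are negative. It therefore has a unique zero $\mu_v$, which is short because two of the lines $\lambda_e$ cross there.

Let $C^\pm$ consist of $b$ points of $v^\pm$ with smallest $\lambda_e(\mu_v)$. Store $\mu_v$ and partition trees on $C^+$ and $C^-$. Then

$$\lambda_f(\mu)\ge\lambda_e(\mu)\qquad(\mu\le\mu_v,\ e\in C^-,\ f\in v^+\setminus C^+),\tag{1}$$

because this holds at $\mu_v$ and $\lambda_f-\lambda_e$ is decreasing. For $\mu\ge\mu_v$ the same holds with $+$ and $-$ exchanged. Below we describe only the case $\mu\le\mu_v$.

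**(2) Building and shifting.** By (1), $b$ lowest lines of $v$ at $\mu$ can be chosen from $C^+$ together with $b$ lowest lines of $v^-$. Recursion finds them in $\tilde O(b)$ time. Once the children of $v$ are built, we can thus evaluate $A^\pm$, find $\mu_v$ by bisection, and build $v$ in $\tilde O(b)$ time. There are $O(|S|/b)$ internal nodes.

Shifting all points of a node adds the same function to all its lines, so an offset suffices to keep its data valid. A shift splits only $O(\log n)$ nodes, and we rebuild these from the bottom up.

**(3) Searching.** At a leaf use its partition tree. At an internal node, count $C^-\cap S(\mu)$. If $C^-\subseteq S(\mu)$, visit both children. Otherwise (1) shows that $S(\mu)$ misses $v^+\setminus C^+$, so report $C^+\cap S(\mu)$ and visit only $v^-$.

The search branches only at nodes that contain at least $b$ points of $S(\mu)$. Each depth has at most $|S(\mu)|/b$ such nodes. Hence $\tilde O(1+|S(\mu)|/b)$ nodes are visited, each in $\tilde O(\sqrt b)$ time. □

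### 2.2 An $\tilde O(N^{2/3})$ time algorithm for the problem (SDIPTC)

Number the edges by distinct $i(e)\in\{1,\dots,n\}$, increasing towards the root on each heavy path. For short positive increments $\delta(e)$, define

$$x_e=\frac{1+\eta^2i(e)}{\delta(e)},\qquad y_e=\ell(e)+\eta\, i(e).\tag{2}$$

For $e\ne f$, the expression $y_ex_f-y_fx_e$ is a nonzero polynomial in $\eta$ with short coefficients, since those of $\eta$ and $\eta^3$ cannot both vanish. Fix a sufficiently small $\eta=(nU)^{-O(1)}$. Then the ratios $y_e/x_e$ are always distinct, and their order refines the order of the products $\ell(e)\delta(e)$.

Each stored set carries its size, $\sum\delta(e)$ and $\sum\ell(e)\delta(e)$. The last sum is corrected by the current offset when it is read.

**Theorem 1.** Under either norm, after $\tilde O(n)$ preprocessing, a deterministic partial-sum algorithm serves each operation of (**SDIPTC**) in $\tilde O(N^{2/3})$ time.

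*Proof.* Ignore edges with $\delta_K(e)=0$, and lower $N$ if fewer than $N$ edges remain. Use (2) with $\delta=\delta_K$, and apply Lemma 2 to each heavy path with $b=\lceil N^{2/3}\rceil$. Build a balanced binary tree whose leaves are the heavy paths. Each of its nodes stores, in a partition tree, the $b$ edges of largest ratio below it, or all of them if there are fewer.

**(1) Query.** Let $E(\mu)$ be the set of all edges with $x_e\le\mu y_e$. To find it, descend the balanced tree. If fewer than $b$ stored edges of a node lie in $E(\mu)$, then no other edge below it does, so report them and stop. Otherwise continue to its children, or to the structure of its heavy path. The counting in Lemma 2 gives time $\tilde O(\sqrt b+|E(\mu)|/\sqrt b)$.

If a search exceeds the time bound for $|E(\mu)|\le N$, abort it and conclude that $|E(\mu)|>N$. Bisection then finds the $N$-th smallest value $\mu^*$ of $x_e/y_e$. By Lemma 1, $E(\mu^*)$ is a critical set, and its partial sums give $\Phi(K)$. The total time is $\tilde O(\sqrt b+N/\sqrt b)=\tilde O(N^{2/3})$.

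**(2) Switch.** Update $w(T)$ by the precomputed root distance of the leaf, and perform one shift on each of $O(\log n)$ heavy paths. For each of them, find the $b$ largest ratios by the same bisection, and rebuild its ancestors in the balanced tree by merging. This takes $\tilde O(b)$ time. □

### 2.3 An $\tilde O(\sqrt n+(nN)^{1/3})$ time algorithm for the problem (MCSDIPTC)

Now the budget is unknown, so the structure must serve all budgets at once.

**Theorem 2.** Under either norm, after $\tilde O(n)$ preprocessing, a deterministic partial-sum algorithm serves each operation of (**MCSDIPTC**) in $\tilde O(\sqrt n+(nN)^{1/3})$ time.

*Proof.* Ignore edges with $\Delta(e)=0$. Let $F(e)=c(e)\Delta(e)$ under $l_\infty$ and $F(e)=c(e)$ under BH. Concatenate the heavy paths and cut the list into $B$ groups of at most $\lceil n/B\rceil$ edges.

In each group build a balanced tree on the edges sorted by $F$. Each node gets two structures from Lemma 2 with $b=\lceil N/B\rceil$. They use (2) with $\delta=\Delta$ and with $\delta=1/c$, respectively. All structures of a group share one offset.

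**(1) Switch.** The values $\ell(e)$ change on $O(\log n)$ intervals of the list. Rebuild the groups containing an end of an interval, and adjust the offsets of the others. This takes $\tilde O(n/B+B)$ time.

**(2) Evaluating $\Phi(K)$ for short $K>0$.** In each group, the edges with $F(e)\le K$ and those with $F(e)>K$ each split into $O(\log n)$ nodes. Search the first kind at $\mu$ in the first structure. Under $l_\infty$, search the second kind at $\mu K$ in the second structure. Under BH, omit the second kind, and take all remaining edges if there are fewer than $N$.

Aborting and bisecting as in Theorem 1 gives $\Phi(K)$ and a set attaining it in time $\tilde O(B\sqrt b+N/\sqrt b)=\tilde O(B+\sqrt{NB})$. The budgets tested below have sizes independent of $\eta$, so one $\eta$ serves them all.

**(3) Query.** If $\Delta D\le0$, the optimum is $0$. If $\Phi(\max_eF(e))<\Delta D$, the problem is infeasible. Otherwise, under BH, use binary search on the sorted costs.

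Under $l_\infty$, the gains are continuous in $K$. They change slope only at the values $F(e)$, and change order only at the values $\ell(e)\Delta(e)c(f)/\ell(f)$. All these have numerator and denominator at most some $J=(nU)^{O(1)}$. Bisection encloses the optimum in an interval shorter than $J^{-2}$, which contains at most one such rational. Testing that rational leaves an interval on which all gains are linear and their order is fixed. Interpolation gives the optimum, and the set found at the midpoint is critical.

Finally take $B=\lceil\min\{\sqrt n,(n^2/N)^{1/3}\}\rceil$. □

## 3 Lower bounds for the problems (SDIPTC) and (MCSDIPTC)

Suppose every query has a unique critical set. A *biclique* is a pair $(G,W)$, where $W$ is a set of queries and $G$ is a set of edges contained in the critical set of each of them. A *cover* is a family of bicliques that contains every pair (edge, query) in which the edge is critical. Its *size* is $\sum(|G|+|W|)$.

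**Lemma 3.** If a partial-sum algorithm serves $q\ge2$ operations at cost $\Gamma$, there is a cover of size $O(\Gamma\log q)$.

*Proof.* Split each stay of an edge in a stored set into $O(\log q)$ dyadic intervals of query numbers. For a stored set and a dyadic interval $I$, let $G$ contain the edges whose stays produced $I$, and let $W$ contain the queries in $I$ that name the set. The pairs with both parts nonempty form a cover. Each insertion and each naming contributes $O(\log q)$ to its size. □

We construct a sequence with many *tight* pairs, in which an edge is only just critical, and show that a biclique contains few of them.

### 3.1 The tree

Fix an integer $c_0\ge1$. Let $n$ be large, and let $P$ be an integer with

$$1\le P\le\min\{N/240,\ n/(4N)\}.\tag{3}$$

Let $m=2^d$ be the largest power of two with $15hm^3P\le N$, where $h=d+1$. By (3), $d\ge1$, so $2\le h\le m$. Maximality gives

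$$Pm^2=\Omega\big((PN^2)^{1/3}/\log n\big).\tag{4}$$

Put $Z=2h^2mP$, $\gamma=1/(8Pm^2Z)$ and $D=6PZN$. Unless stated otherwise, an edge has $w=u=0$ and $c=1$. Three kinds of branches leave the root.

**Legs.** There are $mP$ paths called *legs*. Each consists of $m$ consecutive *rows*, numbered $a=2m-1,\dots,m$ from the root downwards. Row $a$ has one edge $e$ for each *level* $p\in\{0,\dots,P-1\}$ and each *index* $k\in\{0,\dots,2hm\}$. For this edge set

$$x_e=\frac am+\frac{k}{2mZ},\qquad u(e)=\frac{P+p}{x_e},\qquad
c(e)=\begin{cases}(P+p)x_e&(l_\infty),\\(P+p)^2&(\mathrm{BH}).\end{cases}$$

Since $Z>hm$, we have $1\le a/m\le x_e<(a+1)/m\le2$. At the lower end of row $a$ attach a *bundle* of leaves, $3Z$ of them if $a=m$ and $3Z/m$ otherwise.

**Padding paths.** For $0\le i\le\log_2N$ there is a path of $2^i$ edges ending in one leaf. Its edges have $u=4PZ$ and $c=1/(4PZ)$.

**Target leaves.** For $0\le i\le\log_2(D/\gamma)$ there is a single edge with $w=u=2^i\gamma$.

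The legs and bundles have at most $mP\,[mP(2hm+1)+6Z]\le15hm^3P^2\le n/4$ edges. The other branches have at most $2N+O(\log n)$. Add permanently closed leaves at the root to reach exactly $n$ edges. Note that $U=n^{O(1)}$.

### 3.2 The sequence of operations

There are $Q=m^2n^{c_0}$ *steps* $t=0,\dots,Q-1$, with thresholds

$$\tau_t=Z+\frac{t\bmod m^2}{m}\in[Z,2Z).$$

For each scale $j=0,\dots,d$ we partition both the rows and the steps.

- A *$j$-block* consists of the $2^j$ rows of one leg with a given value of $\lfloor a/2^j\rfloor$.
- A *$j$-window* consists of the $m^2/2^j$ steps with a given value of $\lfloor 2^jt/m^2\rfloor$.

As $j$ grows, blocks get longer and windows get shorter. A *$j$-cell* is the product of a $j$-block and a $j$-window. There are $PQ$ cells at each scale. We will mark some cells, and call a pair (row, step) *clean* if none of the $h$ cells containing it is marked.

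**Lemma 4.** Let $\sigma=\lceil2h\ln(8hPm^2Q)\rceil=O(\log^2n)$. The marks can be chosen so that

(a) at least a quarter of all pairs (row, step) are clean;

(b) for every $j$, any $\sigma$ distinct $j$-blocks and any $\sigma$ distinct $j$-windows span a marked cell.

*Proof.* Mark the cells independently with probability $1/(2h)$. A pair fails to be clean with probability at most $1/2$. By Markov's inequality, (a) fails with probability at most $2/3$. Property (b) fails with probability at most

$$h\,(Pm^2Q)^\sigma e^{-\sigma^2/(2h)}\le h(8h)^{-\sigma}\le1/8.\qquad\square$$

Fix such marks. Consider row $a=\sum_{j=0}^da_j2^j$ of some leg, where $a_j\in\{0,1\}$. Let $M$ be the number of marked cells containing this row and step $t$. At step $t$ we want the number of open leaves below the row to be

$$\ell_t=h+\sum_{j=0}^{d}a_j\left\lfloor\frac{2^j\tau_t}{m}\right\rfloor-(h+1)M.\tag{5}$$

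The sum rounds $\tau_ta/m$ digit by digit, as in van der Corput's low-discrepancy construction. It lies in $(\tau_ta/m-h,\ \tau_ta/m]$.

**Lemma 5.** The values (5) can be realized at all steps with $O(h^2PQ)$ switches in total.

*Proof.* **(1) Feasibility.** We have $\tau_ta/m-h(h+1)<\ell_t\le\tau_ta/m+h$. For the lowest row this lies in $[0,3Z]$. The difference between the values of rows $a$ and $a-1$ is within $h(h+2)\le Z/m$ of $\tau_t/m$, so it lies in $[0,3Z/m]$. Open these numbers of leaves in the corresponding bundles.

**(2) Number of switches.** Formula (5) is $h$ plus one term for each scale $j$. This term is $a_j\lfloor2^j\tau_t/m\rfloor$, reduced by $h+1$ if the $j$-cell is marked. It is constant on each $j$-cell, because $m$ divides $Z$.

Changing the term of one block by one changes $\ell_t$ by one on an interval of rows, which accounts for at most two switches. From one $j$-window to the next, the floor rises by one, except that after every $2^j$ windows it returns to its initial value. Thus it changes by at most two per window on average. The mark contributes at most $h+1$ more. The total is at most $2h(h+3)PQ$, plus at most $n\le Q$ initial switches. □

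For an edge $e$ of a leg, let $\ell_t(e)$ be the value (5) of its row, and define the residual

$$\rho(e,t)=\ell_t(e)-\tau_tx_e .$$

Call $(e,t)$ *tight* if $e$ has the largest index among the edges of its row and level with nonnegative residual.

If the row is not clean at $t$, all its residuals are negative. If it is clean, the residual lies in $(0,h]$ at index $0$. It drops by $\tau_t/(2mZ)\in[\frac1{2m},\frac1m)$ per index, and is at most $0$ at index $2hm$. Hence a clean row has exactly one tight edge on each level, and

$$\rho(e,t)\le h\ \text{ always},\qquad 0\le\rho(e,t)<1/m\ \text{ if $(e,t)$ is tight}.\tag{6}$$

Let $X(t,p)$ be the set of level-$p$ edges with $\rho(e,t)\ge0$. Its size is at most $Pm^2(2hm+1)\le N$. Put $K_p=(P+p)^2$.

> **The hard sequence.** For $t=0,\dots,Q-1$:
>
> 1. Switch bundle leaves so that (5) holds.
> 2. For $p=0,\dots,P-1$:
>    - switch the padding leaves so that the open paths have total length $N-|X(t,p)|$;
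>    - switch the target leaves so that $\Delta D=\gamma\lfloor\Phi(K_p)/\gamma\rfloor$;
>    - ask the query $(t,p)$.

By (6), every gain is at most $6PZ$, so $\Phi(K_p)\le D$. Both adjustments in line 2 are therefore possible by binary expansion, with $O(\log n)$ switches. The number $q$ of operations satisfies

$$PQ\le q=O(PQ\log^2n).\tag{7}$$

**Lemma 6.** At query $(t,p)$, the unique critical set of (**MCSDIPTC**) consists of $X(t,p)$ and the edges of the open padding paths. If $P=1$, the same holds for (**SDIPTC**) with $K=1$.

*Proof.* Call this set $X$, so $|X|=N$. Let $\theta=(P+p)\tau_t$, and consider the gains at $K_p$.

**(1) Exactly the edges of $X$ have gain at least $\theta$.** An open padding edge has gain $4PZ>\theta$. A level-$p$ edge has gain $(P+p)\ell_t(e)/x_e$, which is at least $\theta$ exactly when $\rho(e,t)\ge0$.

On a level $p'<p$, the product $x_e\delta_{K_p}(e)$ equals $P+p'$. On a level $p'>p$ it equals $(P+p)^2/(P+p')$ under $l_\infty$ and $0$ under BH. In all these cases it is at most $(P+p)^2/(P+p+1)$. By (6), the gain is at most

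$$\frac{(P+p)^2(\tau_t+h)}{P+p+1}<\theta,$$

because $(P+p)h<Z\le\tau_t$. All remaining edges have gain $0$.

**(2) Uniqueness.** Each gain has denominator at most $8PmZ$, and $\theta$ has denominator at most $m$. So a gain below $\theta$ is at most $\theta-\gamma$. Every set of at most $N$ edges other than $X$ therefore has total gain at most $\Phi(K_p)-\gamma$. For $P=1$ we have $K_0=1$, which proves the claim for (**SDIPTC**).

For (**MCSDIPTC**), we have $\Phi(K_p)-\gamma<\Delta D\le\Phi(K_p)$. The optimal cost is thus at most $K_p$. Gains are nondecreasing in the budget, so a critical set has total gain at least $\Delta D$ at $K_p$. Only $X$ does. □

### 3.3 A biclique contains few tight pairs

**Lemma 7.** Let $G$ be a set of edges of one level and $W$ a set of steps, with $\rho(e,t)\ge0$ on $G\times W$. Then $G\times W$ contains at most $9\sigma(|G|+|W|)$ tight pairs.

*Proof.* Every row meeting $G$ is clean at every step of $W$. By Lemma 4(b), for each $j$,

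$$G\text{ meets fewer than $\sigma$ $j$-blocks, or $W$ meets fewer than $\sigma$ $j$-windows.}\tag{8}$$

**(1) Suppose $G$ meets fewer than $\sigma$ rows.** Each step is tight with at most one edge of $G$ per row. This gives at most $\sigma|W|$ tight pairs.

**(2) Suppose $W$ meets fewer than $\sigma$ $d$-windows.** Inside a $d$-window, $\ell_t(e)$ is constant and $\rho(e,t)$ drops by $x_e/m\ge1/m$ per step. By (6), each edge is tight at most once in the window. This gives at most $\sigma|G|$ tight pairs.

**(3) Suppose neither holds.** By (8), $G$ meets fewer than $\sigma$ $d$-blocks. Let $\kappa$ be the least scale at which $G$ meets fewer than $\sigma$ blocks. Then $\kappa\ge1$, and by (8), $W$ meets fewer than $\sigma$ windows of scale $\kappa-1$.

Let $G'$ be the part of $G$ in one $\kappa$-block, and $W'$ the part of $W$ in one $(\kappa-1)$-window. It suffices to show that $G'\times W'$ has at most $|G'|+9|W'|$ tight pairs, since summing over all such parts gives the lemma.

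**(3.1) The residuals satisfy a four-point identity.** On $G'\times W'$ we have $M=0$. In (5), the digits $a_j$ with $j\ge\kappa$ are constant on $G'$, and the floors with $j<\kappa$ are constant on $W'$. Hence $\ell_t(e)=\varphi(e)+\psi(t)$ there, for integer-valued functions $\varphi$ and $\psi$. For $e,f\in G'$ and $t,t'\in W'$ it follows that

$$\rho(f,t')=\rho(f,t)+\rho(e,t')-\rho(e,t)-(\tau_{t'}-\tau_t)(x_f-x_e).\tag{9}$$

**(3.2) Two steps tight with one edge have distant thresholds.** Let $t<t'$ in $W'$ both be tight with $e\in G'$. They lie in one window, so $(\tau_{t'}-\tau_t)x_e\ge1/m$. By (6),

$$|\psi(t')-\psi(t)-(\tau_{t'}-\tau_t)x_e|<1/m.$$

Thus the integer $\psi(t')-\psi(t)$ is positive, and so $(\tau_{t'}-\tau_t)x_e>1-1/m\ge1/2$. Since $x_e<2$, we obtain $\tau_{t'}-\tau_t>1/4$.

**(3.3) Counting.** For each edge of $G'$, discard its latest tight pair in $G'\times W'$. This removes at most $|G'|$ pairs.

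Fix a step $t$ that still has a tight pair, and choose such a pair $(e,t)$ with $x_e$ least. Some $t'>t$ in $W'$ is also tight with $e$. For every remaining tight pair $(f,t)$, we get from (6), (9) and (3.2) that

$$0\le\rho(f,t')<\frac2m-\frac{x_f-x_e}{4}.$$

Hence $0\le x_f-x_e<8/m$, and $f$ lies in one of nine consecutive rows of the leg. Each row supplies at most one tight pair with $t$, so at most $9|W'|$ pairs remain. □

### 3.4 The lower bounds

**Theorem 3.** Fix an integer $c_0\ge1$ and either norm. Let $n$ be sufficiently large and $240\le N\le n/4$. For each of the two problems there are an instance with $n$ edges and $U=n^{O(1)}$, and a sequence of $q\ge n^{c_0}$ operations, on which every partial-sum algorithm has cost

$$\Omega\!\left(\frac{q\,N^{2/3}}{\log^6n}\right)\ \text{ for (\textbf{SDIPTC})},\qquad
\Omega\!\left(\frac{q\,\min\{N,(nN)^{1/3}\}}{\log^6n}\right)\ \text{ for (\textbf{MCSDIPTC})}.$$

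*Proof.* Take any cover for the hard sequence and delete the padding edges. By Lemma 6, the edges and queries of each remaining nonempty biclique all have the same level, and all its residuals are nonnegative. So Lemma 7 applies to it.

There are $Pm^2$ rows, $Q$ steps and $P$ levels. By Lemma 4(a), at least $P^2m^2Q/4$ tight pairs must be covered. The cover therefore has size at least $P^2m^2Q/(36\sigma)$, which is $\Omega(qPm^2/\log^4n)$ by (7). By Lemma 3 and (4), every partial-sum algorithm has cost

$$\Omega\big(q\,(PN^2)^{1/3}/\log^6n\big).$$

For (**SDIPTC**) take $P=1$. For (**MCSDIPTC**) take $P=\lfloor\min\{N/240,n/(4N)\}\rfloor$. □

Since $c_0$ is arbitrary, the amortized bounds remain true when any fixed polynomial amount of preprocessing is free.

## 4 An example of the construction

Take $m=4$ and $P=1$, so that $h=3$ and $Z=72$. Table 2 follows one leg during steps at which all its rows are clean. The tight index of row $a$ is $\lfloor 2mZ(\ell_t/\tau_t-a/m)\rfloor$, and the critical edges of the row are those up to this index.

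**Table 2.** One leg, rows $a=4,5,6,7$.

| $t$ | $\tau_t$ | $\ell_t$ | Switches since the previous line | Tight indices |
|---|---|---|---|---|
| 0 | 72 | 75, 93, 111, 129 | – | 24, 24, 24, 24 |
| 4 | 73 | 76, 94, 112, 130 | 1 | 23, 21, 19, 17 |
| 8 | 74 | 77, 95, 114, 132 | 2 | 23, 19, 23, 19 |
| 12 | 75 | 78, 96, 115, 133 | 1 | 23, 17, 19, 13 |

The rising threshold tilts the boundary of the critical set across the whole leg. One or two switches then keep this boundary inside the rows, but in a new shape. The marks limit the reuse of stored sets across different legs and distant steps.

## 5 Conclusion and further research

For partial-sum algorithms, rational data of polynomial magnitude and $240\le N\le n/4$, re-solving (**SDIPTC**) under switches costs $N^{2/3}$ per operation, up to powers of $\log n$. If also $N\ge\sqrt n$, re-solving (**MCSDIPTC**) costs $(nN)^{1/3}$ in the same sense. At $N=\sqrt n$ these costs are $n^{1/3}$ and $n^{1/2}$. In this model the minimum cost problem is thus polynomially harder, although under BH the static bounds of [1] for the two problems differ by only a logarithm.

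Two questions remain. For $N<\sqrt n$, the lower bound of about $N$ for (**MCSDIPTC**) is the best that Definition 1 can give, because a critical set can be named edge by edge, while our algorithm takes $\tilde O(\sqrt n)$ time. We also do not know whether merging or subtracting whole sets at unit cost can lower the exponents.

## References

1. X. Li, X. Guan, Q. Zhang, X. Yin, P. M. Pardalos. The sum of root-leaf distance interdiction problem with cardinality constraint by upgrading edges on trees. arXiv:2307.16392 (2023).
2. Q. Zhang, X. Guan, J. Jia, X. Qian. The sum of root-leaf distance interdiction problem by upgrading edges/nodes on trees. *J. Comb. Optim.* 44 (2022).
3. X. Li, X. Guan, J. Jia, P. M. Pardalos. Double interdiction problem on trees on the sum of root-leaf distances by upgrading edges. arXiv:2407.13391 (2024).
4. M. H. Overmars, J. van Leeuwen. Maintenance of configurations in the plane. *J. Comput. Syst. Sci.* 23, 166–204 (1981).
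5. D. Eppstein. Dynamic products of ranks. arXiv:2007.08123 (2020).
6. M. L. Fredman. Lower bounds on the complexity of some optimal data structures. *SIAM J. Comput.* 10, 1–10 (1981).
7. J. Erickson. New lower bounds for Hopcroft's problem. *Discrete Comput. Geom.* 16, 389–418 (1996).
8. J. Cardinal, Y. Yuditsky. Compact representation of semilinear and terrain-like graphs. arXiv:2507.00252 (2025).
9. D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26, 362–391 (1983).
10. J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.* 8, 315–334 (1992).
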